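# Distributed Sub-gradient Method under Markovian Mobility: a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masiero and Neglia state that the distributed sub-gradient method converges almost surely to a minimizer when the contacts are driven by a stationary, irreducible, aperiodic Markov chain with finitely or countably many states. We work under their hypotheses: convex objectives with bounded sub-gradients, doubly stochastic weights whose diagonal and non-zero entries are bounded below, connectivity on average, and step-sizes that are square summable but not summable. We show that the statement is false in this generality. We give a short proof of it for every finite chain, for every countable chain with finite mean flooding time, and for every countable chain when the step-sizes are $O(1/k)$. For the class of problems with a unique minimizer we find the exact condition for convergence. The proof needs no convergence rate for products of weight matrices. We also prove their exponential rate, with a constant that depends on the starting time, and determine when that dependence can be removed.

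**Key-words:** delay tolerant networks, distributed optimization, sub-gradient method, flooding time

## 1 Introduction

The nodes of a Delay Tolerant Network (DTN) can exchange data only when they happen to meet. If they want to minimize a sum of private convex costs, each of them can descend along its own sub-gradient and average its estimate with those of the nodes it encounters. The descent steps pull the estimates apart and the meetings bring them together. Convergence depends on the balance between these two effects.

This method was introduced in [2] for bounded inter-meeting times and analyzed in [3] for independent random contacts. Masiero and Neglia [1] consider contacts driven by a finite or countable Markov chain, and their main theorem asserts almost sure convergence to a minimizer. In later work, [4] treats finite chains for a modified iteration with two step-sizes. The authors of [5] allow a wider class of weights, but require regularly decaying step-sizes and conditional connectivity over windows of fixed length. All these proofs first estimate the product of the weight matrices between two arbitrary times, and then sum the estimate against the step-sizes.

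Our first contribution is a proof that omits this stage. We cut time into rounds, each just long enough for a message from node 1 to flood the network, and call $\Gamma_n$ the sum of the step-sizes in round $n$. A deterministic argument shows that $\sum_n\Gamma_n^2<\infty$ implies convergence. One expectation then shows that this sum is finite if the mean flooding time is finite, as it is for every finite chain. A second one covers every countable chain when the step-sizes are $O(1/k)$.

Our second contribution is to show that **the results of [1] cannot be proved exactly as printed**. The convergence theorem fails for a countable chain with step-sizes $k^{-4/5}$. The uniform exponential bound on which it rests, Proposition 3 of [1], already fails for independent contacts. We prove a corrected bound for the whole mobility model. We also show that $\Gamma_n\to0$ is necessary and sufficient for convergence on all problems with bounded sub-gradients and a unique minimizer.

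Several ingredients come from earlier work, although we prove all of them here. Lemma 1 is the argument of Lorenz [7, Proposition 4] applied to a single column. Related contraction estimates, also independent of the length of the time window, appear in [8, 9]. The descent inequality (5) comes from [2], and we conclude from it by the standard quasi-Fejér argument. Redder, Ramaswamy and Karl [10] use the step-size accumulated over a random delay, and a monotonicity property like (2), to study stochastic approximation with outdated information. The truncation in Sec. 4 is borrowed from the classical proof of the strong law of large numbers.

Sec. 2 recalls the method and the claims of [1]. The deterministic part of the proof is in Sec. 3 and the probabilistic part is in Sec. 4. Sec. 5 gives the exact criterion and the counterexample, and Sec. 6 concludes.

## 2 Overview of the Method and of the Existing Proofs

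Let $V=\{1,\dots,M\}$, with $M\ge2$, be the set of nodes. Vector norms are Euclidean.

**Problem 1.** Minimize $f=\sum_{i\in V}f_i$, where each $f_i:\mathbb R^N\to\mathbb R$ is convex. The set $\mathcal X^*$ of minimizers is assumed non-empty, and $f^*$ denotes the minimum.

From arbitrary initial estimates, the nodes iterate
$$
x^i(k+1)=\sum_{j\in V}a_{ij}(k)\,x^j(k)-\gamma(k)\,d^i(k),\qquad k\ge1, \tag{1}
$$
where $d^i(k)$ is any sub-gradient of $f_i$ at $x^i(k)$. Stacking the vectors as rows gives $X(k+1)=A(k)X(k)-\gamma(k)D(k)$. We write
$$
A_{(s)}^{(k)}=A(k)\cdots A(s),\qquad J=\frac1M\mathbf 1\mathbf 1^T,\qquad y(k)=\frac1M\sum_{i\in V}x^i(k).
$$

The standing conditions are those of [1], except that we do not need symmetric weights:

1. the step-sizes $\gamma(k)\ge0$ are deterministic, with $\sum_k\gamma(k)=\infty$ and $\sum_k\gamma(k)^2<\infty$;
2. all sub-gradients of all the $f_i$ have norm at most $L$, so that each $f_i$ is $L$-Lipschitz;
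3. every $A(k)$ is doubly stochastic;
4. for some $\eta\in(0,1)$, all diagonal entries and all non-zero entries of every $A(k)$ are at least $\eta$.

In terms of the weights, the mobility model of [1] reads as follows.

**Assumption 1 (Mobility model).** $A(k)=\hat g(\Phi_k)$ for a fixed function $\hat g$ and a stationary, irreducible, aperiodic Markov chain $\Phi$ on a finite or countable set $S$. The matrix $\mathrm E[A(1)]$ is irreducible.

Under these hypotheses, [1] makes two claims.

- **(R)** Almost surely there are $C$ and $\beta<1$ such that $\|A_{(s)}^{(k)}-J\|_{\max}\le C\beta^{k-s}$ for all $k\ge s\ge1$.
- **(C)** Almost surely all the estimates converge to a common point of $\mathcal X^*$.

The argument for (R) combines the ergodicity of all powers of the shift, a lemma on windowed chains, the consensus theorems of [6], coefficients of ergodicity and a nearly uniform ergodic theorem. The last of these is used to make $C$ independent of $s$, and this is the step that fails. Claim (C) is then deduced from (R) by unrolling (1) and estimating convolutions.

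Apart from elementary probability, we use only the **ergodic theorem** [11, Ch. 6], in the following form. For a stationary irreducible chain and any $F\subseteq S^h$, the fraction of times $s\le k$ with $(\Phi_s,\dots,\Phi_{s+h-1})\in F$ converges almost surely to $\mathrm P[(\Phi_1,\dots,\Phi_h)\in F]$.

## 3 Convergence along a Fixed Sequence of Contacts

Nothing is random in this section. Imagine that node 1 creates a message at time $s$ and that the message is copied at every contact. The set of informed nodes evolves as
$$
R_s(s)=\{1\},\qquad R_s(k+1)=\{i:\ a_{ij}(k)>0\text{ for some }j\in R_s(k)\}.
$$
It never shrinks, because the diagonal weights are positive.

**Definition 1 (Flooding times and rounds).** The *flooding time* from $s$ is $\tau_s=\inf\{m\ge1: R_s(s+m)=V\}$. If all flooding times are finite, we set
$$
t_1=1,\qquad t_{n+1}=t_n+\tau_{t_n},\qquad I_n=\{t_n,\dots,t_{n+1}-1\},\qquad \Gamma_n=\sum_{k\in I_n}\gamma(k),
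$$
and we call $I_n$ the $n$-th *round*.

If $s\le s'$, then $R_s(s')\supseteq\{1\}=R_{s'}(s')$, and the inclusion persists at later times. Thus an earlier message finishes no later:
$$
s+\tau_s\le s'+\tau_{s'}\quad\text{for }s\le s'. \tag{2}
$$
In particular, $t_{n+1}\le s+\tau_s$ for every $s\in I_n$.

For a matrix $X$, let $\Delta(X)$ be the largest distance between two of its rows. This is a seminorm, and it vanishes when all rows are equal. If $B$ is stochastic, the rows of $BX$ lie in the convex hull of the rows of $X$, so $\Delta(BX)\le\Delta(X)$. A full round gives a strict contraction, however long it lasts.

**Lemma 1 (One round).** *Let conditions 3 and 4 hold, and put $\rho=1-\eta^{M-1}$. The product $B=A_{(t_n)}^{(t_{n+1}-1)}$ over a round satisfies $\Delta(BX)\le\rho\,\Delta(X)$ for all $X$.*

*Proof.* Let $v(t_n)=e_1$ and $v(k+1)=A(k)v(k)$. The support of $v(k)$ is $R=R_{t_n}(k)$. Let $\mu(k)$ be its smallest positive entry. By condition 4, $\mu(k+1)\ge\eta\,\mu(k)$.

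Suppose that $R$ does not grow in slot $k$. Then the columns of $A(k)$ indexed by $R$ put all their mass, which is $|R|$, in the rows indexed by $R$. This exhausts the mass of those rows, so
$$
a_{ij}(k)=a_{ji}(k)=0\qquad\text{for } i\in R,\ j\notin R. \tag{3}
$$
Each positive entry of $v(k+1)$ is then an average of positive entries of $v(k)$, and $\mu(k+1)\ge\mu(k)$.

The set $R$ grows at most $M-1$ times and ends as $V$. Hence all entries of $Be_1$ are at least $\eta^{M-1}=1-\rho$. We can therefore write $B=(1-\rho)\mathbf 1e_1^T+\rho B'$ with $B'$ stochastic, and $\Delta(BX)=\rho\,\Delta(B'X)\le\rho\,\Delta(X)$. ∎

**Proposition 1 (Pathwise convergence).** *Let conditions 1–4 hold and let all flooding times be finite. If $\sum_n\Gamma_n^2<\infty$, then all the estimates converge to a common point of $\mathcal X^*$.*

*Proof. Agreement.* Put $\delta(k)=\Delta(X(k))$ and $u_n=\delta(t_n)$. The term $\gamma(k)D(k)$ introduced in slot $k$ has seminorm at most $2L\gamma(k)$, and later averaging does not increase it. Together with Lemma 1, this gives
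$$
u_{n+1}\le\rho\,u_n+2L\Gamma_n,\qquad \delta(k)\le u_n+2L\Gamma_n\quad(k\in I_n). \tag{4}
$$
By the first inequality and the triangle inequality in $\ell^2$, the norm $U$ of any initial segment $(u_1,\dots,u_n)$ satisfies $U\le u_1+\rho U+2L\|\Gamma\|_{\ell^2}$. Thus $\sum_nu_n^2<\infty$. The second inequality now gives $\delta(k)\to0$ and, by Cauchy–Schwarz,
$$
\sum_k\gamma(k)\delta(k)\le\sum_n\Gamma_n(u_n+2L\Gamma_n)<\infty .
$$

*Optimality.* By condition 3, $y(k+1)=y(k)-\frac{\gamma(k)}M\sum_id^i(k)$. Let $z\in\mathcal X^*$. Dropping the index $k$ and using $\|y-x^i\|\le\delta$, we have
$$
\langle d^i,y-z\rangle\ \ge\ f_i(x^i)-f_i(z)-L\delta\ \ge\ f_i(y)-f_i(z)-2L\delta .
$$
Expanding the square therefore yields
$$
\|y(k+1)-z\|^2\le\|y(k)-z\|^2-\frac{2\gamma(k)}M\big[f(y(k))-f^*\big]+w(k), \tag{5}
$$
where $w(k)=4L\gamma(k)\delta(k)+L^2\gamma(k)^2$ is summable.

The sequence $\|y(k)-z\|^2+\sum_{l\ge k}w(l)$ is thus non-increasing, so $\|y(k)-z\|$ converges for every $z\in\mathcal X^*$. Summing (5) also shows that $\sum_k\gamma(k)[f(y(k))-f^*]<\infty$. Since $\sum_k\gamma(k)=\infty$, we get $\liminf_k f(y(k))=f^*$. The bounded sequence $y(k)$ therefore has a cluster point $x^*\in\mathcal X^*$. Taking $z=x^*$ gives $y(k)\to x^*$, and $\delta(k)\to0$ gives $x^i(k)\to x^*$ for all $i$. ∎

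## 4 Extension to Markovian Mobility Models

Let Assumption 1 hold. By the ergodic theorem, almost surely every pair with $\mathrm E[a_{ij}(1)]>0$ has $a_{ij}(k)>0$ infinitely often. Since $\mathrm E[A(1)]$ is irreducible, the informed set cannot remain a proper subset of $V$ forever. So all the $\tau_s$ are almost surely finite, and by stationarity they have the same law.

Fix $h$ such that $q=\mathrm P[\tau_1\le h]>0$, and call a slot $s$ *good* if $\tau_s\le h$. Let $G(k)$ be the number of good slots before $k$. By the ergodic theorem,
$$
G(k)/k\to q\qquad\text{almost surely.} \tag{6}
$$

**Theorem 1 (Convergence to a minimizer).** *Let conditions 1–4 and Assumption 1 hold. Suppose that either*

*(a) $S$ is finite or, more generally, $\mathrm E[\tau_1]<\infty$; or*

*(b) $\gamma(k)\le c/k$ for some constant $c$ and all $k$.*

*Then almost surely all the estimates converge to a common point of $\mathcal X^*$.*

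*Proof.* By (2),
$$
\sum_n\Gamma_n^2\ \le\ 2\sum_n\sum_{s\in I_n}\gamma(s)\sum_{k=s}^{t_{n+1}-1}\gamma(k)\ \le\ 2W,\qquad W=\sum_{s\ge1}\sum_{m=0}^{\tau_s-1}\gamma(s)\gamma(s+m).
$$
By Proposition 1, it suffices to show that $W<\infty$ almost surely.

(a) Stationarity and Cauchy–Schwarz give
$$
\mathrm E[W]=\sum_{m\ge0}\mathrm P[\tau_1>m]\sum_{s\ge1}\gamma(s)\gamma(s+m)\ \le\ \mathrm E[\tau_1]\sum_{s\ge1}\gamma(s)^2 .
$$
It remains to check that $\mathrm E[\tau_1]<\infty$ when $S$ is finite. Choose $\ell$ such that $\mathrm P[\tau_1>\ell\mid\Phi_1=\sigma]\le\frac12$ for every state $\sigma$. By (2), the event $\tau_1>m\ell$ forces $\tau_{1+j\ell}>\ell$ for $j=0,\dots,m-1$. By the Markov property, its probability is at most $2^{-m}$.

(b) Here $W\le c^2\sum_s\tau_s/s^2$. By (6), for all large $s$ there is a good slot in $[s,3s/2]$, and then (2) gives $\tau_s\le s/2+h\le s$. So almost surely only finitely many terms have $\tau_s>s$. The remaining terms have expected sum
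$$
\sum_{s\ge1}\frac{\mathrm E\big[\tau_1\mathbf 1_{\{\tau_1\le s\}}\big]}{s^2}=\mathrm E\Big[\tau_1\sum_{s\ge\tau_1}\frac1{s^2}\Big]\le2 .\qquad ∎
$$

This completes the convergence proof. Claim (R) played no part in it, but Lemma 1 and (6) also settle that claim.

**Proposition 2 (Rate of the backward product).** *Let conditions 3, 4 and Assumption 1 hold.*

*(i) There is a deterministic $\beta\in(0,1)$ such that, almost surely, for every $\varepsilon>0$ there is a finite random $C$ with*
$$
\big\|A_{(s)}^{(k)}-J\big\|_{\max}\le C\,e^{\varepsilon s}\beta^{k-s}\qquad\text{for all }k\ge s\ge1 .
$$

*(ii) If $\tau_1$ is almost surely bounded by a constant, then (R) holds. Otherwise, almost surely no $C$ and $\beta<1$ satisfy the bound in (R).*

*Proof.* (i) Let $\nu$ be the number of rounds contained in $[s,k]$. The rows of $A_{(s)}^{(k)}$ have average $\mathbf 1^T/M$. Applying Lemma 1 repeatedly, starting from the identity matrix, we get
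$$
\big\|A_{(s)}^{(k)}-J\big\|_{\max}\le\Delta\big(A_{(s)}^{(k)}\big)\le\sqrt2\,\rho^{\nu}.
$$
By (2), a good slot is among the last $h$ slots of its round. At most $\nu+2$ rounds meet $[s,k]$, so $h(\nu+2)\ge G(k)-G(s)$. For $0<\theta\le q/2$, (6) provides a random $K$ such that $|G(k)-qk|\le\theta k+K$ for all $k$. Hence
$$
h(\nu+2)\ \ge\ \tfrac q2(k-s)-2\theta s-2K .
$$
Take $\beta=\rho^{q/(2h)}$, and take $\theta$ so small that $\rho^{-2\theta/h}\le e^{\varepsilon}$.

(ii) If $\tau_1$ is bounded, choose $h$ with $q=1$. Then $G(k)=k-1$, and the argument above works with $\theta=0$.

Otherwise, by the ergodic theorem, almost surely for every $m$ there is an $s$ with $\tau_s>m$. The first column of $A_{(s)}^{(s+m-1)}$ then contains a zero. The bound in (R) would give $1/M\le C\beta^{m-1}$ for all $m$, which is impossible. ∎

For instance, in the three-node example of [1] the contacts are independent, and in each slot node 3 is left out with probability $2/3$. Then $\mathrm P[\tau_1>m]\ge(2/3)^m$ for all $m$, and (R) fails.

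## 5 Heavy-tailed Inter-meeting Times: a Case Study

We now show that hypotheses (a) and (b) cannot both be dropped from Theorem 1. We use the following criterion, which is proved in Appendix A.

**Proposition 3 (Exact criterion).** *Fix step-sizes and matrices that satisfy conditions 1, 3 and 4, with all flooding times finite.*

*(i) If $\Gamma_n\to0$, then for all objectives that satisfy condition 2 and whose sum has a unique minimizer, all the estimates converge to that minimizer.*

*(ii) If $\Gamma_n\not\to0$, take $N=1$, $f_1(x)=|x|+(M-1)x$, and $f_i(x)=-x$ for $i\ge2$. These objectives satisfy condition 2 and their sum $|x|$ has a unique minimizer, but $\delta(k)\not\to0$ for every choice of initial estimates.*

Consider two nodes, and let $T$ be a positive integer variable with $\mathrm P[T\ge m]=m^{-5/4}$ for $m\ge1$. Its mean $\bar T$ is finite. Let $\Phi$ be the chain on $\{0,1,2,\dots\}$ that moves from $\sigma\ge1$ to $\sigma-1$, and from $0$ to an independent copy of $T-1$. Its return time to $0$ has the law of $T$. The chain is irreducible, aperiodic and positive recurrent, and we start it from its stationary law.

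Set $A(k)=J$ when $\Phi_k=0$, and let $A(k)$ be the identity otherwise. Take $\gamma(k)=k^{-4/5}$ and the objectives of Proposition 3(ii). The weights are symmetric, and conditions 1–4 and Assumption 1 all hold.

The rounds end exactly at the visits to $0$, so $|I_2|,|I_3|,\dots$ are independent copies of $T$. Since $\mathrm P[T\ge n^{4/5}]\sim1/n$, the second Borel–Cantelli lemma shows that almost surely $|I_n|\ge n^{4/5}$ infinitely often. By the strong law of large numbers, $t_{n+1}/n\to\bar T$. Therefore, almost surely,
$$
\limsup_n\Gamma_n\ \ge\ \limsup_n|I_n|\,t_{n+1}^{-4/5}\ \ge\ \bar T^{-4/5}>0 .
$$
By Proposition 3(ii), the difference between the two estimates almost surely does not tend to zero. This disproves (C) in the generality of [1].

## 6 Conclusions

Under conditions 1–4 and Assumption 1, we proved almost sure convergence to a minimizer whenever the mean flooding time is finite or the step-sizes are $O(1/k)$. This includes every finite chain. The proof consists of one contraction per round, the usual descent inequality and a first-moment computation.

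The unrestricted claims (R) and (C) are false. Proposition 2 recovers (R) in every case in which it is true, and Proposition 3 does the same for (C) over the class of problems with a unique minimizer. When there are several minimizers and $\Gamma_n$ tends to zero without being square summable, we do not decide whether the estimates converge to a single point. Almost surely, this situation does not arise under (a) or (b).

## A Proof of Proposition 3

Inequalities (4) and (5) do not depend on any assumption about $\Gamma_n$.

(i) If $\Gamma_n\to0$, then (4) shows that $u_n$ is bounded and that $\limsup u_n\le\rho\limsup u_n$. Hence $u_n\to0$ and $\delta(k)\to0$.

Let $x^*$ be the minimizer, put $r(k)=\|y(k)-x^*\|$, and fix $\varepsilon>0$. The minimum $b$ of $f-f^*$ on the sphere of radius $\varepsilon$ around $x^*$ is positive. By convexity, $f-f^*\ge b$ outside that sphere too. For all large $k$ we have $w(k)\le b\gamma(k)/M$ and $L\gamma(k)\le\varepsilon$. For such $k$:

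- if $r(k)\ge\varepsilon$, then (5) gives $r(k+1)^2\le r(k)^2-b\gamma(k)/M$;
- if $r(k)<\varepsilon$, then $r(k+1)\le r(k)+L\gamma(k)\le2\varepsilon$.

Since $\sum_k\gamma(k)=\infty$, the second case must occur for some such $k$, and from then on $r\le2\varepsilon$. Thus $y(k)\to x^*$, and so $x^i(k)\to x^*$ for all $i$.

(ii) For these objectives $|\sum_id^i(k)|\le1$, so $|y(k+1)-y(k)|\le\gamma(k)/2$.

Consider consecutive slots $s,\dots,t-1$ of round $n$ during which the informed set $R=R_{t_n}(s)$ does not grow. Let $p(k)$ be the mean estimate of the nodes outside $R$. By (3), these nodes average only among themselves, with doubly stochastic weights. Node 1 is not one of them, so $p(k+1)=p(k)+\gamma(k)$. Consequently
$$
\frac12\sum_{k=s}^{t-1}\gamma(k)\ \le\ \big[p(t)-y(t)\big]-\big[p(s)-y(s)\big]\ \le\ \delta(s)+\delta(t).
$$
A round consists of at most $M-1$ slots in which the informed set grows, each preceded by one such run of slots, possibly empty. It follows that
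$$
\Gamma_n\le(M-1)\Big(4\sup_{k\ge t_n}\delta(k)+\sup_{k\ge t_n}\gamma(k)\Big).
$$
Since $\gamma(k)\to0$, the convergence $\delta(k)\to0$ would imply $\Gamma_n\to0$. ∎
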